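# Computing the proximal operator of the $q$-th power of the $\ell_{p,q}$-norm: the exact threshold and the number of proximal points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the proximal operator of the group sparsity penalty $\ell_{p,q}^q$ for all $1\le p<\infty$ and $0<q<1$. One scalar quantity decides exactly when a group is set to zero. For $p=1$ it is given by a closed formula for every $q$, which settles the case left undecided in the characterization of Lin, Chen, Feng and Liu. We then determine how many candidates the operator has. For a group of size $n$, the largest number of stationary points and the largest number of global minimizers of the proximal problem are both $n^{\alpha+o(1)}$, with an explicit exponent $\alpha=\alpha(p,q)$. This exponent is $1$ for $p=1$, is $0$ for $p=2$, and lies strictly between $0$ and $1$ for every other $p$.

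## 1. Introduction

In a group sparse model the unknown vector is divided into prescribed disjoint blocks $\mathcal G$, most of which vanish. A standard estimator is
$$
\min_{x}\ \tfrac12\|Ax-d\|_2^2+\lambda\|x\|_{p,q}^q,\qquad \|x\|_{p,q}^q:=\sum_{\mathcal G}\|x_{\mathcal G}\|_p^q. \tag{1}
$$
The choice $(p,q)=(2,1)$ is the group Lasso [1]. Hu, Li, Meng, Qin and Yang [2] studied the nonconvex range $0<q<1\le p$. Proximal methods for (1) need, on each block, the set
$$
\operatorname{prox}_{\nu\|\cdot\|_p^q}(y):=\arg\min_{u\in\mathbb R^n}J_y(u),\qquad J_y(u):=\nu\|u\|_p^q+\tfrac12\|u-y\|_2^2 . \tag{2}
$$

The scalar case $n=1$ was solved in [3], and Shen and Yu [4] recently gave series and Mellin–Barnes representations of the solution. The case $p=2$ reduces to the scalar one [2,5]. The convex cases $q=1$ and $p=1<q$ are treated in [6] and [7], respectively. For general $(p,q)$, Newton's method is applied to (2) in [2], which does not certify global optimality.

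The closest result is that of Lin, Chen, Feng and Liu [8, Theorem 3.1] for $p=1$. Let $c_{\nu,q}$ be the scalar threshold of Lemma 2.1 below, and let $y$ be nonnegative. Their theorem states that:

- the operator is $\{0\}$ if $\|y\|_1\le\frac{2-q}{1-q}(\nu q(1-q))^{1/(2-q)}$;
- it is a single vector of full support if every $y_i$ exceeds $c_{\nu,q}$;
- it does not contain $0$ if some $y_i$ exceeds $c_{\nu,q}$.

For all other $y$, zero has to be compared with the stationary points.

We strengthen this theorem in three ways.

1. For $p=1$, we replace the sufficient conditions for zero and nonzero output by a closed-form necessary and sufficient condition. We also lower the constant for full support to its optimal value $n^{-(1-q)/(2-q)}c_{\nu,q}$.
2. We extend the characterization, with its exact threshold, to every $1\le p<\infty$.
3. We find the sharp growth exponent of the number of candidates for every $(p,q)$. This is the main part of the paper. For $p>1$ all candidates have the same support, so they cannot be counted by support size as in [8].

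Several tools are borrowed. Writing a concave penalty as an infimum of affine functions is standard [9], as is following a scalar multiplier [6]. Counting zeros of holomorphic functions was used to bound the number of modes of mixtures by Polyanskiy and Wu [10]. Kashyap and Krishnapur [11] built Gaussian mixtures with many modes by Poisson summation. Bondarenko and Viazovska [12] used Brouwer's theorem to obtain exact quadratures with prescribed weights.

Section 2 reduces (2) to one variable and studies the resulting kernels. Section 3 states and proves the main results. Section 4 treats numerical evaluation, and Section 5 concludes.

## 2. Preliminaries

Fix $1\le p<\infty$, $0<q<1$ and $\nu>0$, and set
$$
\beta:=\frac q{p-q},\qquad r:=\frac{p(2-q)}{p-q}=2+(2-p)\beta,\qquad \kappa:=\frac{(\nu q)^{1+\beta}}{p\beta}.
$$
The operator (2) commutes with signed permutations. We therefore assume $0\ne y\in\mathbb R^n_\downarrow:=\{y:y_1\ge\dots\ge y_n\ge0\}$.

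We write $\mathbf 1_n$ for the all-ones vector, $\mathrm i$ for the imaginary unit, and $\Sigma_v:=\{z\in\mathbb C:|\operatorname{Im}z|<v\}$. The space $H^\infty(\Sigma_v)$ consists of bounded holomorphic functions with the supremum norm. The letter $C$ denotes positive constants that depend only on $p$ and $q$ and may change from line to line. The notation $f\asymp g$ means $g/C\le f\le Cg$.

### 2.1. The proximal operator of $|\cdot|^q$

**Lemma 2.1** ([3]). *Let $c_{\nu,q}:=\frac{2-q}{2(1-q)}(2\nu(1-q))^{1/(2-q)}$. Then $0\in\operatorname{prox}_{\nu|\cdot|^q}(\tau)$ if and only if $|\tau|\le c_{\nu,q}$.*

### 2.2. General properties of $\operatorname{prox}_{\nu\|\cdot\|_p^q}$

For $\mu>0$ define
$$
\Psi(u,\mu):=\tfrac12\|u\|_2^2-\langle y,u\rangle+\tfrac\mu p\|u\|_p^p+\kappa\mu^{-\beta},\qquad \Phi_y(\mu):=\min_u\Psi(u,\mu).
$$
The minimizer $u(\mu)$ is unique. For $p=1$ it is $u_i(\mu)=(y_i-\mu)_+$. For $p>1$, $u_i(\mu)$ is the nonnegative root of $u+\mu u^{p-1}=y_i$. The nonzero stationary points of $J_y$ form the set
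$$
S(y):=\{u(\mu):\ \mu>0,\ \mu\|u(\mu)\|_p^{p-q}=\nu q\}.
$$

**Proposition 2.2.** *We have $\min J_y-J_y(0)=\inf\Phi_y$. The map $\mu\mapsto u(\mu)$ is a bijection from $\arg\min\Phi_y$ onto the set of nonzero minimizers of $J_y$, and these lie in $S(y)$.*

*Proof.* Elementary calculus gives $\inf_\mu\Psi(u,\mu)=J_y(u)-J_y(0)$. For $u\ne0$ the infimum is attained only at $\mu=\nu q\|u\|_p^{q-p}$, and for $u=0$ it is not attained. Minimizing $\Psi$ in the two possible orders proves all the assertions. ∎

Let $\phi(t)$ be the value of $u(e^t)$ when $n=1$ and $y=1$. Define
$$
k(t):=e^{\beta t}\Big[\big(1-\tfrac1p\big)\phi(t)+\big(\tfrac1p-\tfrac12\big)\phi(t)^2\Big],\qquad K(t):=e^{(1+\beta)t}\phi(t)^p .
$$
The bracket equals $\max_{u\ge0}\{u-u^2/2-e^tu^p/p\}$. The function $k$ is nonnegative and tends to $0$ at $\pm\infty$. For $p>1$ this follows from $\phi(t)\le\min\{1,e^{-t/(p-1)}\}$ and $\beta<1/(p-1)$.

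For $y_i>0$ put $\sigma_i:=(2-p)\log y_i$. Scaling gives $u_i(e^t)=y_i\phi(t-\sigma_i)$ and
$$
\Phi_y(e^t)=e^{-\beta t}\big(\kappa-F_y(t)\big),\qquad F_y(t):=\sum_{y_i>0}y_i^r\,k(t-\sigma_i). \tag{3}
$$
With $\mu=e^t$, the equation defining $S(y)$ becomes
$$
G(t):=\sum_{y_i>0}m_iK(t-\sigma_i)=1,\qquad m_i:=(\nu q)^{-1-\beta}y_i^r. \tag{4}
$$
The $i$-th term of $G$ equals $(\mu/(\nu q))^{1+\beta}u_i(\mu)^p$, so the first term is the largest. Finally, set
$$
\Theta(y):=\big(\max F_y\big/\max k\big)^{1/r}.
$$

**Proposition 2.3.** *The function $\Theta$ is positively homogeneous, and*
$$
\max_{1\le s\le n} s^{1/r}y_s\le\Theta(y)\le\|y\|_r .
$$

*Proof.* Homogeneity follows from $F_{\tau y}(t)=\tau^rF_y(t-(2-p)\log\tau)$. The upper bound follows term by term from (3). The formula
$$
F_y(t)=e^{\beta t}\max_{u\in[0,\infty)^n}\big\{\langle y,u\rangle-\tfrac12\|u\|_2^2-\tfrac{e^t}p\|u\|_p^p\big\}
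$$
shows that $F_y$ is nondecreasing in each $y_i$. Comparing $y$ with $(y_s\mathbf 1_s,0)$ gives the lower bound. ∎

### 2.3. Properties of the kernels when $p\notin\{1,2\}$

In this subsection $p\notin\{1,2\}$. Put
$$
w:=\pi\min\{1,p-1\},\qquad b:=\frac{\pi}{2w}=\frac1{2\min\{1,p-1\}},\qquad \gamma:=\frac r{|p-2|}. \tag{5}
$$

**Lemma 2.4.** *There are $R,\lambda_0,\lambda_1,\lambda_2>0$, $t_*\in\mathbb R$ and a complex number $B\ne0$ with the following properties.*

*(i) The functions $\phi,k,K$ extend holomorphically to $\Sigma_w\cup\{|\operatorname{Re}z|>R\}$. On this set,*
$$
|1-\phi(z)|\le C\min\{1,e^{\operatorname{Re}z}\},\qquad |k(z)|\le Ce^{-\lambda_0|\operatorname{Re}z|},\qquad |K(z)|\le CK(\operatorname{Re}z).
$$
*On the real line, $K(t)\asymp\min\{e^{\lambda_1t},e^{-\lambda_2t}\}$.*

*(ii) Let $z=t_*+x+\mathrm i(w-v)$ with $x\in\mathbb R$ and $0<v\le w$. Then*
$$
|K''(z)-B(v+\mathrm ix)^{-3/2}|\le Cv^{-1/2}\ \text{ if }|x|\le1,\qquad |K''(z)|\le CK(x)\ \text{ if }|x|>1 .
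$$

*Proof.* Substitute $\phi=1/(1+X)$ in $\phi+e^t\phi^{p-1}=1$. This gives
$$
t=\psi(X):=\log X+(p-2)\log(1+X),\qquad \psi'(X)=\frac{1+(p-1)X}{X(1+X)} .
$$
On the upper half-plane, $\psi$ is a Schwarz–Christoffel map. It is injective: the variable $\log(1+X)$ ranges over a convex strip, and the derivative $p-1+1/X$ of $\psi$ in that variable has negative imaginary part.

The boundary values of $\operatorname{Im}\psi$ on $(0,\infty)$, $(-1,0)$ and $(-\infty,-1)$ are $0$, $\pi$ and $(p-1)\pi$. The only zero of $\psi'$ is the simple zero $X_*=-1/(p-1)$, and $\psi(X_*)=t_*+\mathrm iw$ for a real $t_*$. The image of $\psi$ is therefore the strip $0<\operatorname{Im}z<\pi\max\{1,p-1\}$, slit along a horizontal half-line with tip $t_*+\mathrm iw$.

By inversion and reflection, $\log\phi=-\log(1+X)$ is holomorphic on $\Sigma_w$. It continues holomorphically across every boundary point except $t_*\pm\mathrm iw$. Near $t_*+\mathrm iw$, the difference $X-X_*$ is a power series in $(v+\mathrm ix)^{1/2}$ with nonzero linear term. Hence so is $K=e^{(1+\beta)z}(1+X)^{-p}$. Differentiating twice gives the first estimate in (ii).

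Next apply the implicit function theorem to $\phi+e^z\phi^{p-1}=1$ at $e^z=0$. Apply it also to $\zeta\chi+\chi^{p-1}=1$ at $\zeta=0$, where $\zeta=e^{-z/(p-1)}$ and $\phi=\zeta\chi$. For large $R$, this extends $\log\phi$ to $\{|\operatorname{Re}z|>R\}$, with
$$
\log\phi(z)=O(|e^z|)\ \ (\operatorname{Re}z<-R),\qquad \log\phi(z)=-\frac z{p-1}+O(1)\ \ (\operatorname{Re}z>R).
$$
Together with compactness, this proves (i) with $\lambda_1=1+\beta$, $\lambda_2=\frac1{p-1}-\beta$ and $\lambda_0=\min\{\beta,\lambda_2\}$. The second estimate in (ii) follows from Cauchy's estimate when $|\operatorname{Re}z|>R+1$, and from compactness otherwise. ∎

The same width $w$ governs deconvolution by $k$.

**Lemma 2.5.** *For each $\eta>0$ there is a bounded linear map $D:H^\infty(\Sigma_{w+3\eta})\to H^\infty(\Sigma_{2\eta})$ such that $k*Df=f$ on $\mathbb R$. If $f$ is real on $\mathbb R$, so is $Df$.*

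*Proof.* The derivative of $e^{-\beta t}k(t)$ is $-e^t\phi^p/p$, and $e^t=(1-\phi)\phi^{1-p}$. With $z=\beta-\mathrm i\xi$, two integrations by parts give
$$
\widehat k(\xi):=\int_{\mathbb R} k(t)e^{-\mathrm i\xi t}dt=\frac1{z(z+1)}\int_0^1\phi^{-(p-1)z}(1-\phi)^{z+1}d\phi=\frac{\Gamma(z)\,\Gamma(1-(p-1)z)}{\Gamma(3+(2-p)z)} .
$$
Such Mellin transforms of roots of trinomials are classical; compare [4].

For $\xi$ in a thin strip around $\mathbb R$, all three arguments of $\Gamma$ have positive real part, so $\widehat k$ has no zero there. Since $\frac\pi2(p-|2-p|)=w$, Stirling's formula gives
$$
|\widehat k(\xi)|\asymp(1+|\xi|)^{-5/2}e^{-w|\operatorname{Re}\xi|}
$$
in this strip.

Put $w_1:=w+\eta$. By Cauchy's estimates, $1/(2\cosh(w_1\xi)\widehat k(\xi))$ is a Schwartz function. It is the Fourier transform of a real Schwartz function $\varphi$. Define
$$
Df(z):=\int_{\mathbb R}\varphi(x)\big[f(z-x+\mathrm iw_1)+f(z-x-\mathrm iw_1)\big]dx .
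$$
The function $k*\varphi$ has Fourier transform $1/(2\cosh w_1\xi)$, so it is the Poisson kernel of $\Sigma_{w_1}$ at the midline. Hence $k*Df=f$. Boundedness and reality are clear from the formula. ∎

**Orientation.** Both lemmas, as far as they concern $k$ and $K$, remain true for $k(-z)$ and $K(-z)$. In Sections 3.3 and 3.4, when $p<2$, we reflect the kernels and change the signs of $t$ and of every $\sigma_i$. Then in all cases
$$
y_i^r=e^{-\gamma\sigma_i}. \tag{6}
$$

## 3. The proximal operator of the $\ell_{p,q}^q$-norm

The penalty in (1) is a sum over blocks. Its proximal operator is thus the Cartesian product of the operators (2), and it suffices to describe one block.

### 3.1. Main results

With $b$ and $\gamma$ as in (5), define
$$
\alpha=\alpha(p,q):=\frac{b}{\gamma+\max\{b,\gamma\}}\quad(p\ne1,2),\qquad \alpha(1,q):=1,\qquad\alpha(2,q):=0 .
$$
This exponent is continuous in $p$ and tends to $1$ as $p\to\infty$. For $q=\frac12$ and $p=\frac{11}{10},\frac32,3$, it equals $\frac{18}{29},\frac19,\frac5{36}$.

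**Theorem 3.1.** *Let $1\le p<\infty$, $0<q<1$ and $\nu>0$.*

*(i) For every $0\ne y\in\mathbb R^n_\downarrow$,*
$$
\operatorname{prox}_{\nu\|\cdot\|_p^q}(y)=
\begin{cases}
\{0\},&\text{if }\Theta(y)<c_{\nu,q},\\
\{0\}\cup\{u(e^t):t\in\arg\max F_y\},&\text{if }\Theta(y)=c_{\nu,q},\\
\arg\min_{u\in S(y)}J_y(u),&\text{if }\Theta(y)>c_{\nu,q}.
\end{cases}
$$

*(ii) For every such $y$, $\ |S(y)|\le Cn^{\alpha}\log^2(2n)$.*

*(iii) For every $\varepsilon>0$ and all large $n$, some $y\in\mathbb R^n_\downarrow$ satisfies $|\operatorname{prox}_{\nu\|\cdot\|_p^q}(y)|\ge n^{\alpha-\varepsilon}$.*

*Consequently, $\max_y|S(y)|$ and $\max_y|\operatorname{prox}_{\nu\|\cdot\|_p^q}(y)|$ are both $n^{\alpha+o(1)}$.*

*Proof.* Note that $\Phi_y(\mu)\to0$ as $\mu\to\infty$. By (3) there are three cases.

- If $\max F_y<\kappa$, then $\inf\Phi_y=0$ is not attained.
- If $\max F_y=\kappa$, then $\inf\Phi_y=0$ is attained exactly at the points $e^t$ with $t\in\arg\max F_y$.
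- If $\max F_y>\kappa$, then $\inf\Phi_y<0$.

Proposition 2.2 turns these into the three descriptions in (i). Taking $n=1$ and comparing with Lemma 2.1 gives $\kappa=c_{\nu,q}^r\max k$. This proves (i).

For $p=2$, the function $G$ is a multiple of the strictly log-concave function $e^{(1+\beta)t}/(1+e^t)^2$. Hence $|S(y)|\le2$, and (iii) is trivial. For $p=1$, parts (ii) and (iii) follow from Theorem 3.2. For all other $p$ they are proved in Sections 3.3 and 3.4. ∎

For $p=1$ the description is more explicit. Here $\beta=\frac q{1-q}$ and $r=\frac{2-q}{1-q}$. Put $y_{n+1}:=0$, $\theta:=\frac q{2-q}$, and for $1\le s\le n$,
$$
a_s:=\frac1s\sum_{i\le s}y_i,\qquad d_s:=\frac1s\sum_{i\le s}y_i^2,\qquad \theta_s:=\frac{a_s-\sqrt{a_s^2-q(2-q)d_s}}{2-q}.
$$
Let $c_s$ be the smallest positive root of $s\mu+(\nu q/\mu)^{1/(1-q)}=sa_s$, when a root exists.

**Theorem 3.2.** *Let $p=1$ and $0\ne y\in\mathbb R^n_\downarrow$.*

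*(i) The threshold function is given by*
$$
\Theta(y)^r=\max\Big\{\Big(\frac{\theta_s}\theta\Big)^{\beta}\sum_{i\le s}\Big(\frac{y_i-\theta_s}{1-\theta}\Big)^2:\ \theta_s\text{ is real and }y_{s+1}\le\theta_s<y_s\Big\}.
$$

*(ii) We have $|S(y)|\le2n$. Every nonzero proximal point is $(y-c_s\mathbf 1_n)_+$ for some $s$ with $y_{s+1}\le c_s<y_s$.*

*(iii) If $y_n>n^{-1/r}c_{\nu,q}$, then $\operatorname{prox}_{\nu\|\cdot\|_1^q}(y)=\{y-c_n\mathbf 1_n\}$, and this vector has full support. No smaller constant has this property.*

*(iv) We have $n-C\le\max_y|\operatorname{prox}_{\nu\|\cdot\|_1^q}(y)|\le n+1$.*

**Remark 3.3.** By Proposition 2.3, the operator is $\{0\}$ on the whole ball $\|y\|_r<c_{\nu,q}$, which contains the $\ell_1$-ball of [8]. It omits $0$ as soon as $s^{1/r}y_s>c_{\nu,q}$ for some $s$, whereas [8] has the case $s=1$. On the ray $y=\tau\mathbf 1_n$, the explicit conditions in [8, Theorem 3.1] leave open the range from order $1/n$ up to $c_{\nu,q}$. The transition occurs at $\tau=n^{-1/r}c_{\nu,q}$.

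**Remark 3.4.** The minimizers in Theorem 3.1(iii) are finite in number, hence strict. So $J_{y'}$ has at least $n^{\alpha-\varepsilon}$ local minimizers for every $y'$ near $y$. The presence of many competing candidates is therefore stable under perturbation.

### 3.2. Characterization of $\operatorname{prox}_{\nu\|\cdot\|_1^q}$

*Proof of Theorem 3.2.* We have
$$
\Phi_y(\mu)=\kappa\mu^{-\beta}-\tfrac12\sum_i(y_i-\mu)_+^2,\qquad \Phi_y'(\mu)=\sum_i(y_i-\mu)_+-(\nu q/\mu)^{1/(1-q)} .
$$

(i) The function $F_y(\log\mu)=\frac12\mu^\beta\sum_i(y_i-\mu)_+^2$ is continuously differentiable and attains its maximum in $(0,y_1)$. On $[y_{s+1},y_s)$ its derivative has the sign of $(2-q)\mu^2-2a_s\mu+qd_s$. A maximizer in that interval must be the smaller root $\theta_s$, because the function increases to the right of the larger root. The case $n=1$ gives $\max k=\frac12\theta^\beta(1-\theta)^2$, and the formula follows.

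(ii) On $[y_{s+1},y_s)$, the derivative $\Phi_y'$ equals the strictly concave function $sa_s-s\mu-(\nu q/\mu)^{1/(1-q)}$. This function has at most two zeros and is negative to the right of the larger one. Also $\Phi_y'<0$ on $[y_1,\infty)$. Since the zeros of $\Phi_y'$ parametrize $S(y)$, both claims follow from Proposition 2.2.

(iii) Let $\bar y:=\tau\mathbf 1_n$ with $\tau:=n^{-1/r}c_{\nu,q}$. Then $\Theta(\bar y)=c_{\nu,q}<\Theta(y)$, so $0$ is not a proximal point of $y$. The function $\Phi_{\bar y}$ is minimized at $\theta\tau$. The difference $\Phi_y-\Phi_{\bar y}$ is nondecreasing, and it is strictly increasing on $(0,y_1)$. Thus every minimizer of $\Phi_y$ is at most $\theta\tau<y_n$, and it equals $c_n$ by (ii). The constant is optimal because the operator is $\{0\}$ at $\tau'\mathbf 1_n$ for $0<\tau'<\tau$.

(iv) The upper bound follows from (ii). For the lower bound put $g(\mu):=\kappa\beta(\beta+1)\mu^{-r}$. Away from the entries of $y$ we have $\Phi_y''(\mu)=g(\mu)-|\{i:y_i>\mu\}|$. Call a pair $(y,\mu)$ with $y\in\mathbb R^s_\downarrow$ *admissible* if
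$$
\Phi_y\ge0,\qquad\Phi_y(\mu)=0,\qquad\mu\le y_s,\qquad s\le g(\mu)<s+1 .
$$

Let $s_0\ge2$ be a large integer depending on $q$. Start with $y=s_0^{-1/r}c_{\nu,q}\mathbf 1_{s_0}$ and $\mu=\theta y_1$. Then $\Phi_y\ge0$ and $\Phi_y(\mu)=0$, and the latter equation gives $g(\mu)=2s_0/q$. Append $\lfloor2s_0/q\rfloor-s_0$ entries equal to $\mu$. The new function $\Phi$ is unchanged on $[\mu,\infty)$, is convex on $(0,\mu]$, and has derivative zero at $\mu$. So the new pair is admissible.

Now let $(y,\mu)$ be admissible in dimension $s\ge s_0$. On $(0,\mu)$ the function $\Phi_y$ is strictly convex and hence positive, and it tends to $\infty$ at $0$. Since $g(\mu)<s+1$, appending the entry $\mu$ would make $\Phi$ negative just to the left of $\mu$. Hence the largest $z\in[0,\mu]$ with $\Phi_{(y,z)}\ge0$ satisfies $z<\mu$. By maximality, $\Phi_{(y,z)}$ has a zero $\mu'\in(0,z)$. The second-order condition there gives $g(\mu')\ge s+1$.

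We claim that $g(\mu')<s+2$. Put $\Delta:=\mu-\mu'$ and $V(x):=g(\mu-x\Delta)$ for $0\le x\le1$. Both $\mu$ and $\mu'$ are zeros of $\Phi_{(y,z)}$ and of its derivative. Integration by parts therefore gives
$$
\int_0^1(V-s-\chi)\,l\,dx=0\quad\text{for every affine function }l,
$$
where $\chi$ is the indicator function of $\{x:\mu-x\Delta<z\}$.

Taking $l=1$ and using convexity gives $V(\frac12)\le s+1$. Since $V(0)\ge s$, we get $(1-\Delta/(2\mu))^{-r}\le1+1/s$. Hence $\Delta/\mu\le2/(rs)\le1/s$, and so $|V''|\le C/s$.

Next take $l=6x-2$. It satisfies $\int_0^1 fl\,dx=f(1)$ for affine $f$, and $\int_0^1l_+\,dx=\frac43$. For $s_0$ large it follows that
$$
g(\mu')=V(1)\le s+\tfrac43+C/s<s+2 .
$$

Thus $((y,z),\mu')$ is admissible in dimension $s+1$, and all zeros in $[\mu,\infty)$ are retained. Each appended entry adds a zero of the nonnegative function $\Phi$. By Proposition 2.2, each adds a proximal point. ∎

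**Example 3.5.** Let $q=\frac12$ and $\nu=1$, so that $c_{\nu,q}=\frac32$. The vector $y=(1.3,1.1)$ falls in the undecided case of [8]. Only $s=2$ enters Theorem 3.2(i), with $\theta_2\approx0.404$ and $\Theta(y)^3\approx3.51>(\frac32)^3$. The unique proximal point is $y-c_2\mathbf 1_2$, where $c_2\approx0.394$.

**Remark 3.6.** In [8], $c_s$ is written as $\nu q(\operatorname{prox}_{\nu s|\cdot|^q}(sa_s))^{q-1}$. The scalar operator there has to be read as the larger stationary point. For example, take $q=\frac12$, $\nu=1$ and $y=(1.6,0.6)$. Then $y_1>\frac32$ and $c_1<\frac12<y_2$, so the proximal point has full support. Yet $\operatorname{prox}_{2|\cdot|^{1/2}}(2.2)=\{0\}$.

### 3.3. The upper bound for $p\notin\{1,2\}$

*Proof of Theorem 3.1(ii).* Let $Z$ be the set of real roots of (4). It is finite, since $G$ is analytic and tends to $0$ at $\pm\infty$. By (6), after a common translation of $t$ and the $\sigma_i$, we may assume $m_i=e^{-\gamma\sigma_i}$.

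The first term of $G$ is the largest, so every root satisfies $1/n\le m_1K(t-\sigma_1)\le1$. Lemma 2.4(i) then shows that
$$
Z\text{ lies in two explicit intervals of length at most }C\log(2n). \tag{7}
$$
Define the local count
$$
\mathcal N(t):=\sum_{\zeta\in Z}e^{-b|t-\zeta|}.
$$
It satisfies $\mathcal N(t)\le e^{b|t-t'|}\mathcal N(t')$. A unit interval containing $t$ holds at most $e^b\mathcal N(t)$ roots.

*Step 1: many roots force $G$ to be close to $1$.* Suppose $G(t)\le\frac32$. By Lemma 2.4(i), $|G(z)|\le Ce^{C|\operatorname{Re}z-t|}$ on $\Sigma_w$. So $(G(z)-1)e^{-(z-t)^2}$ is bounded by $C$ there.

For $\zeta\in Z$, the function $\tanh(b(z-\zeta)/2)$ maps $\Sigma_w$ conformally onto the unit disc. By the Schwarz lemma, dividing by these functions preserves the bound $C$. For $|v|<w$ we have
$$
\Big|\tanh\frac{b(x+\mathrm iv)}2\Big|^2=\frac{\cosh bx-\cos bv}{\cosh bx+\cos bv}\le\exp\big(-2e^{-b|x|}\cos bv\big), \tag{8}
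$$
and $\cos bv\ge(w-|v|)/w$. Therefore
$$
|G(z)-1|\le C\exp\big(-\mathcal N(t)(w-|\operatorname{Im}z|)/C\big)\quad\text{for }z\in\Sigma_w,\ |\operatorname{Re}z-t|\le|t_*|+1. \tag{9}
$$
In particular, $\mathcal N(t)\le C$ whenever $|G(t)-1|=\frac12$.

*Step 2: where $G$ can stay close to $1$.* Let $R_0$ be a large constant. Call $t$ *flat* if $|G-1|\le\frac12$ on $[t-R_0,t+R_0]$. Step 1 and the intermediate value theorem give
$$
\mathcal N(t)\le Ce^{b|t-t'|}\quad\text{if }t\in Z\text{ and }t'\text{ is not flat}. \tag{10}
$$

Let $t$ be flat. If $\sigma_i>t+R_0$, then $K(t-\sigma_i)\le Ce^{-\lambda_1R_0}K(t+R_0-\sigma_i)$, with $C$ independent of $R_0$. The analogous bound holds if $\sigma_i<t-R_0$. Since $G(t\pm R_0)\le\frac32$, we can fix $R_0$ so that all these terms contribute at most $\frac14$ to $G(t)$.

The terms with $|\sigma_i-t|\le R_0$ then contribute at least $\frac14$. Hence there is an index $j$ with $|\sigma_j-t|\le R_0$ and $m_j\ge1/(Cn)$. Also $m_jK(0)\le G(\sigma_j)\le\frac32$. Since $m_j=e^{-\gamma\sigma_j}$, every flat point lies in $[-C,L+C]$, where $L:=\gamma^{-1}\log n$.

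Apply (10) with $t'$ just outside either end of this interval. We obtain
$$
\mathcal N(t)\le C\min\{e^{bt},e^{b(L-t)}\}\quad\text{for flat }t\in Z. \tag{11}
$$

*Step 3: a single term limits the number of nearby roots.* We show that
$$
\mathcal N(t)\le Ce^{\gamma t}\log^2(2n)\quad\text{for flat }t. \tag{12}
$$
Take $j$ as in Step 2 and put $\mathcal N:=\mathcal N(\sigma_j)\asymp\mathcal N(t)$. Since $t\ge-C$, we may assume that $\mathcal N$ is large. Let $z_v:=\sigma_j+t_*+\mathrm i(w-v)$ and $v_0:=\min\{1,w\}$. Apply (9) at $\sigma_j$ and Cauchy's estimate on a disc of radius $v/2$. This gives
$$
|G''(z_v)|\le Cv^{-2}e^{-\mathcal Nv/C}\qquad(0<v\le v_0).
$$
So $|G''(z_v)|\le C$ for $\delta\le v\le v_0$, where $\delta:=C_1\mathcal N^{-1}\log\mathcal N$ and $C_1$ is a suitable constant.

Put $x_i:=\sigma_j-\sigma_i$ and
$$
H(v):=\sum_{|x_i|\le1}m_i(v+\mathrm ix_i)^{-3/2}.
$$
We have $\sum_im_iK(x_i)=G(\sigma_j)\le\frac32$, and in particular $\sum_{|x_i|\le1}m_i\le C$. Lemma 2.4(ii) thus gives $|G''(z_v)-BH(v)|\le Cv^{-1/2}$ for $v\le v_0$. Combined with the trivial bound $|H(v)|\le Cv^{-3/2}$, this yields
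$$
|H(v)|\le C\min\{v^{-1/2},v^{-3/2}\}\qquad(v\ge\delta).
$$

For $\operatorname{Re}\zeta>0$ one has $\int_0^\infty(\zeta+v)^{-3/2}v^{-1/2}dv=2/\zeta$. Every number $1/(\delta+\mathrm ix_i)$ has positive real part, and $x_j=0$. Consequently,
$$
\frac{2m_j}\delta\le\operatorname{Re}\sum_{|x_i|\le1}\frac{2m_i}{\delta+\mathrm ix_i}=\operatorname{Re}\int_\delta^\infty\frac{H(v)}{\sqrt{v-\delta}}\,dv\le C\log\frac1\delta .
$$
Hence $\mathcal N/\log^2\mathcal N\le C/m_j\le Ce^{\gamma t}\le Cn$, which implies (12).

*Step 4: summation.* By (10) with $t'=t$, a unit interval holds at most $C$ roots that are not flat. By (7), there are at most $C\log(2n)$ such roots in total.

Put $b_0:=\min\{b,\gamma\}$. By (11) and (12), the number of flat roots is at most
$$
C\log^2(2n)\sum_{l\in\mathbb Z}\min\{e^{b_0l},e^{b(L-l)}\}\le C\log^2(2n)\exp\Big(\frac{b_0bL}{b_0+b}\Big)=Cn^\alpha\log^2(2n).\qquad∎
$$

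### 3.4. The lower bound for $p\notin\{1,2\}$

*Proof of Theorem 3.1(iii).* We construct $y$ such that $F_y$ has exactly $N$ global maximizers. Lemma 2.5 provides a continuous mixture of translates of $k$ with this property. We replace it by a finite mixture with the weights prescribed by (6), and cancel the error at the maximizers by a fixed point argument.

Fix $0<\eta<\min\{w/2,1/(2\gamma)\}$. In this proof constants may also depend on $\eta$, and $o(1)$ refers to $N\to\infty$. Set
$$
W:=w+4\eta,\qquad a:=\frac\pi{2W},\qquad \omega(z):=Ne^{-a|\operatorname{Re}z|},
$$
$$
T:=\frac{1+\eta}a\log N,\qquad\Lambda:=N^\eta e^{\max\{a,\gamma\}T},\qquad n:=\lceil\Lambda e^{\gamma T}\rceil .
$$
Checking $-T\le x\le0$ and $x\ge0$ separately gives
$$
\Lambda e^{\gamma x}\ge N^\eta\max\{1,\omega(x)\}\qquad(x\ge-T). \tag{13}
$$

Let $t_j:=j/N$ and
$$
h(z):=\prod_{j=1}^N\tanh^2\frac{a(z-t_j)}2 .
$$
The identity in (8), with $a$ in place of $b$, shows that each factor has modulus at most $1$ on $\overline{\Sigma_W}$, with equality on the boundary. The same identity and the decay of $\operatorname{sech}^2$ give, on $\overline{\Sigma_W}$,
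$$
|1-h|+|h'|\le C\omega,\qquad\text{and}\qquad|h(z)|\ge e^{-C\omega(z)}\ \text{ if }|\operatorname{Im}z|\ge w/2. \tag{14}
$$

*Step 1: division by $h$.* Let $E(z):=e^{-z^2}/z$. Let $\mathcal V$ be the real span of the $2N$ functions $h(t)E(t_j-t)$ and $h(t)E'(t_j-t)$. These are real on $\mathbb R$ and belong to $H^\infty(\Sigma_{w+3\eta})$, whose norm we denote by $\|\cdot\|$.

For $f$ holomorphic near $[0,1]$, define the following variant of Hermite's interpolant:
$$
\Pi f(t):=-h(t)\sum_{j=1}^N\operatorname*{Res}_{z=t_j}\frac{f(z)E(z-t)}{h(z)} .
$$
It is a linear function of the numbers $f(t_j)$ and $f'(t_j)$, and it lies in $\mathcal V$ when these are real.

Fix $\vartheta\in(0,1]$ with $a\vartheta<\lambda_0$. For $|\operatorname{Im}\sigma|\le\eta$ put $P_\sigma:=\Pi\,k(\cdot-\sigma)$. We claim that $k(t-\sigma)=P_\sigma(t)+h(t)Q_\sigma(t)$ for real $t$, where
$$
\|P_\sigma\|\le C\omega(\sigma)^\vartheta e^{C\omega(\sigma)},\qquad|Q_\sigma(t)|\le Ce^{C\omega(\sigma)}e^{-\lambda_0|t-\operatorname{Re}\sigma|}. \tag{15}
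$$

To see this, let $U$ be $\Sigma_W$ with the two rectangles $\{|\operatorname{Re}(z-\sigma)|\le R+1,\ |\operatorname{Im}z|\ge w/2\}$ removed. By Lemma 2.4(i), $k(\cdot-\sigma)$ is holomorphic near $\overline U$. The residue theorem gives the decomposition with
$$
P_\sigma(t)=\frac1{2\pi\mathrm i}\int_{\partial U}\frac{k(z-\sigma)}{h(z)}\big(h(z)-h(t)\big)E(z-t)\,dz,\qquad
Q_\sigma(t)=\frac1{2\pi\mathrm i}\int_{\partial U}\frac{k(z-\sigma)}{h(z)}E(z-t)\,dz .
$$
The first formula holds for all $t\in\Sigma_W$, because the singularity at $z=t$ is removable.

On $\partial U$ we have $1/|h|\le e^{C\omega(\sigma)}$ by (14), and $|z-t|\ge w/2$ for real $t$. Together with the decay of $k$, this gives the bound for $Q_\sigma$.

For $t\in\Sigma_{w+3\eta}$, the bound on $h'$ and the Gaussian factor give $|(h(z)-h(t))E(z-t)|\le C\omega(z)$. So the sides of the rectangles contribute at most $C\omega(\sigma)e^{C\omega(\sigma)}$ to $|P_\sigma(t)|$. On the lines $|\operatorname{Im}z|=W$ the same expression is also at most $C$, because $|z-t|\ge\eta$. It is therefore at most $C\omega(z)^\vartheta$ there. These lines contribute at most
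$$
C\int_{\mathbb R} e^{-\lambda_0|x-\operatorname{Re}\sigma|}\omega(x)^\vartheta dx\le C\omega(\sigma)^\vartheta .
$$
This proves (15).

*Step 2: discretization.* Let $\rho$ be holomorphic on $\Sigma_{2\eta}$ and real on $\mathbb R$, with $|\rho-1|\le\frac14$. All estimates below are uniform in $\rho$. Put
$$
M(z):=\Lambda\int_{-T}^z\rho(\zeta)e^{\gamma\zeta}d\zeta .
$$
Define real numbers $\sigma_1<\dots<\sigma_n<T'$ by $M(\sigma_i)=i-\frac12$ and $M(T')=n$. They depend continuously on $\rho$, and $T'=T+O(1)$. Set
$$
F^\rho(t):=\Lambda^{-1}\sum_{i=1}^ne^{-\gamma\sigma_i}k(t-\sigma_i).
$$

For $|v|\le\eta$, the inequality $\gamma\eta<\frac12$ gives
$$
\tfrac12\Lambda e^{\gamma x}\le\operatorname{Re}M'(x+\mathrm iv)\le|M'(x+\mathrm iv)|\le\tfrac54\Lambda e^{\gamma x}.
$$
So $\operatorname{Im}M(x+\mathrm iv)$ has the sign of $v$ and modulus at least $\frac12\Lambda e^{\gamma x}|v|$. In the rectangle $[-T,T']+\mathrm i[-\eta,\eta]$, the poles of $M'/(1+e^{-2\pi\mathrm iM})$ are therefore exactly the $\sigma_i$. Each has residue $1/(2\pi\mathrm i)$.

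Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of the boundary of this rectangle, both directed from $-T$ to $T'$. As in the Abel–Plana formula, apply the residue theorem and use $(1+e^{-2\pi\mathrm iM})^{-1}=1-(1+e^{2\pi\mathrm iM})^{-1}$ on $\Gamma_-$. For real $t$ we obtain
$$
F^\rho(t)-(k*\rho)(t)=\int k(t-\sigma)\,d(\tau_0+\tau_1)(\sigma), \tag{16}
$$
where
$$
d\tau_0:=-\rho(\sigma)\,d\sigma\ \text{ on }\mathbb R\setminus[-T,T'],\qquad d\tau_1:=-\frac{\rho(\sigma)\,d\sigma}{1+e^{\mp2\pi\mathrm iM(\sigma)}}\ \text{ on }\Gamma_\pm .
$$

On the horizontal sides, $|\operatorname{Im}M|\ge\eta/2$. On the vertical sides, $M$ is within $\frac52|\operatorname{Im}M|$ of an integer. So $M$ stays a fixed distance from $\mathbb Z+\frac12$ on $\Gamma_\pm$. Hence, for $x+\mathrm iv\in\Gamma_\pm$,
$$
|1+e^{\mp2\pi\mathrm iM(x+\mathrm iv)}|^{-1}\le C\exp(-\pi\Lambda e^{\gamma x}|v|).
$$
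Use (13), together with $\omega=O(N^{-\eta})$ on the vertical sides. For any fixed $C_2$ and large $N$, this gives
$$
\int e^{C_2\omega}\,d|\tau_1|\le CTe^{-\eta N^\eta}+CN^{-\eta}=o(1). \tag{17}
$$

The measure $\tau_0$ is supported on $|\sigma|\ge T-C$, and there $\omega(\sigma)=N^{-\eta}e^{-a(|\sigma|-T)}$. Put $T_1:=(1+\eta/2)a^{-1}\log N$, so that $T-T_1\to\infty$. Integrating the decomposition of Step 1 in (16), and using (15) and (17), we get
$$
F^\rho-k*\rho=P^\rho+hQ^\rho,\qquad\|P^\rho\|=o(1),\qquad\sup_{|t|\le T_1}|Q^\rho(t)|=o(1). \tag{18}
$$
Here $P^\rho=\Pi(F^\rho-k*\rho)$. Thus $P^\rho$ lies in $\mathcal V$ and depends continuously on $\rho$.

*Step 3: the fixed point.* Take $D$ from Lemma 2.5, and put $\delta:=1/(8\|D\|)$ and $I:=\int_{\mathbb R} k$. These do not depend on $N$. For $P\in\mathcal V$ with $\|P\|\le\delta$, the function
$$
\rho:=1-D(\delta h+P)
$$
satisfies the hypotheses of Step 2, and $k*\rho=I-\delta h-P$.

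By (18), for large $N$ the continuous map $P\mapsto P^\rho$ sends this finite-dimensional ball into itself. Brouwer's theorem gives a fixed point $P=P^\rho$. For this point, (18) reads
$$
F^\rho=I-(\delta-Q^\rho)\,h .
$$
Hence $F^\rho\le I$ on $[-T_1,T_1]$, with equality exactly at $t_1,\dots,t_N$.

For $|t|>T_1$, (14) gives $h(t)=1-o(1)$. Since $k\ge0$ and $\tau_0\le0$, (16) and (17) give
$$
F^\rho(t)\le(k*\rho)(t)+o(1)=I-\delta+o(1)<I,
$$
where we also used $\|P\|=\|P^\rho\|=o(1)$. So $F^\rho$ has exactly $N$ global maximizers.

*Step 4: conclusion.* Let $y_i:=e^{-\gamma\sigma_i/r}$, so that $F_y=\Lambda F^\rho$ by (6). Rescale $y$ so that $\Theta(y)=c_{\nu,q}$; this preserves the number of maximizers. By Theorem 3.1(i) and Proposition 2.2, $y$ has exactly $N+1$ proximal points.

Finally, $n=\lceil N^{e(\eta)}\rceil$, where
$$
e(\eta)=\eta+(1+\eta)\frac{\gamma+\max\{a,\gamma\}}a\longrightarrow\frac1\alpha\qquad(\eta\to0).
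$$
Appending zero entries does not change $F_y$, so all large dimensions are covered. ∎

## 4. Numerical evaluation

For $p=1$, Theorem 3.2(i) decides whether a block vanishes with one sort and $O(n)$ evaluations of explicit expressions, and no root finding. For $p\notin\{1,2\}$, the global minimum can be approached without listing the candidates.

**Corollary 4.1.** *Let $p\notin\{1,2\}$ and $0<\varepsilon<\frac12$. A vector $\hat u$ with $J_y(\hat u)\le(1+\varepsilon)\min J_y$ can be found using:*

- *$O(\log(2n)\log(1/\varepsilon))$ evaluations of the separable convex proximal map $u(\mu)$;*
- *minimization of $O(\log(2n))$ univariate polynomials of degree $O(\log(1/\varepsilon))$ over unit intervals.*

*The constants do not depend on $y$ or $\nu$.*

*Proof.* In the original orientation, put
$$
\mathcal H(t):=J_y(0)+\Phi_y(e^t)=\kappa e^{-\beta t}+\sum_{y_i>0}y_i^2f(t-\sigma_i),\qquad f:=\tfrac12(1-\phi)^2+\tfrac1p\phi(1-\phi).
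$$
One value of $\mathcal H$ costs one evaluation of $u(\mu)$, and $J_y(u(e^t))\le\mathcal H(t)$. Cover the intervals in (7) by $O(\log(2n))$ unit intervals. By Proposition 2.2, $\min J_y$ is the smaller of $J_y(0)$ and the minimum of $\mathcal H$ over these intervals.

On $\mathbb R$ we have $f(t)\asymp\min\{1,e^t\}$. So Lemma 2.4(i) gives $|\mathcal H(z)|\le C\mathcal H(t)$ whenever $z\in\Sigma_w$ and $|\operatorname{Re}z-t|\le2$.

A function that is holomorphic and bounded by $M_0$ in a Bernstein ellipse of parameter $\varrho>1$ differs from its Chebyshev interpolant of degree $m$ by at most $4M_0\varrho^{-m}/(\varrho-1)$ on the interval [13, Theorem 8.2]. Hence degree $O(\log(1/\varepsilon))$ gives relative error at most $\varepsilon/3$ on each unit interval.

Let $\hat t$ minimize the interpolants over all the intervals. The better of $0$ and $u(e^{\hat t})$ has value at most $\frac{1+\varepsilon/3}{1-\varepsilon/3}\min J_y\le(1+\varepsilon)\min J_y$. ∎

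## 5. Conclusions and remarks

Theorem 3.1 describes the proximal operator of $\ell_{p,q}^q$ throughout the range $0<q<1\le p<\infty$, with an exact threshold and the sharp exponent for the number of candidates. It shows that $p=2$ is the only case in which this number is bounded independently of the group size. For $p=1$, Theorem 3.2 gives the threshold in closed form and the maximal number of proximal points up to an additive constant. For $p\notin\{1,2\}$, a factor $n^{o(1)}$ remains between the two bounds, and we do not know whether the exact order is $n^\alpha$.
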